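# LIMITS TO EFFICIENT EDGE REVERSAL IN INFLUENCE DIAGRAMS

Claude

*Autonomous unpublished manuscript*

Smith (1989) asked how to give prescribed directions to edges of an influence diagram while adding as few edges as possible. Let $\kappa$ be the least possible number. It is shown that, unless P = NP, no polynomial time algorithm can guarantee $O(\kappa^{2-\varepsilon})$ added edges for any $\varepsilon>0$. This holds even when each node has at most two direct predecessors and the direction of every edge is prescribed. When every direction is prescribed the exponent is exact: a polynomial time algorithm is given which adds $O((\kappa\log\kappa\log\log\kappa)^2)$ edges. The algorithm rests on a characterisation of the orderings in which a given node acquires no new edge.

*Key words and phrases.* Approximation, arc reversal, conditional independence, influence diagrams.

## 1. Introduction.

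A model is usually elicited from causes to effects, but used to reason from effects to causes. If it is held as an influence diagram (I.D.), some edges must then be turned round, and others must be added to keep the diagram valid. Every added edge hides conditional independence (c.i.) and enlarges a conditional distribution.

Smith (1989) treats two cases. His Theorem 6.2, the Howard–Matheson theorem, reverses a single edge. His Theorem 7.1 shows that nothing need be added in passing between two decomposable I.D.'s with the same adjacencies. He leaves open how to minimise the number of added edges when a set of edge directions is prescribed, and suggests an algorithm based on decomposable diagrams.

Write $\kappa$ for this minimum and $m$ for the number of nodes. We prove the following.

1. For every $\varepsilon>0$ it is NP-hard to tell whether the prescribed directions can be achieved with at most 10 direct predecessors per node, or only by adding at least $m^{2-\varepsilon}$ edges. So, unless P = NP, no polynomial time algorithm always adds $O(\kappa^{2-\varepsilon})$ edges. The diagrams used have bounded degree, and all their edge directions are prescribed.
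2. Whenever all edge directions are prescribed, a polynomial time algorithm adds only $O((\kappa\log\kappa\log\log\kappa)^2)$ edges, however large the diagram is.

If a total ordering of the nodes is given, there is a unique sparsest answer, and it can be reached by edge reversals in polynomial time [Matzkevich and Abramson (1993b), as corrected by Peña (2011)]. The difficulty therefore lies in choosing the ordering. The closest earlier result we know is that of Matzkevich and Abramson (1993a). They sketch a reduction from the feedback arc set problem which shows that exact minimisation is NP-hard when the ordering must respect a second acyclic graph. Their constraints link nonadjacent nodes, and they do not consider approximation. Chickering, Heckerman and Meek (2004) prove that finding a smallest diagram for a given distribution is NP-hard. Webb et al. (2018) and van Oostrum, van Hintum and Ay (2022) construct and characterise inverted diagrams.

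The undirected relative of our problem is minimum fill-in, which is NP-hard [Yannakakis (1981)]. Natanzon, Shamir and Sharan (2000) approximate it to within eight times the square of the optimum. The published hardness results we know for it exclude only constant factors [Wu, Austrin, Pitassi and Liu (2014), Cao and Sandeep (2020); see Bonnet (2026) for related parameters]. Our lower bound does not apply to minimum fill-in. It shows that for Smith's problem the square is a real barrier.

Section 2 expresses the problem in terms of orderings and Section 3 gives two examples. The lower bound is proved in Section 4, and the algorithm is developed in Sections 5 and 6.

## 2. The cost of a prescription.

An I.D. $I$ has an acyclic directed graph $G=(V,E)$ with $m$ nodes. If $(u,v)\in E$, also written $u\to v$, then $u$ is a *direct predecessor* (d.p.) of $v$ and $v$ is a *direct successor* (d.s.) of $u$. The set of d.p.'s of $v$ is $P(v)$, and $\{v\}\cup P(v)$ is the *family* of $v$.

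A *numbering* is a bijection $\alpha:V\to\{1,\dots,m\}$. We say that $u$ *precedes* $v$, and $v$ *follows* $u$, if $\alpha(u)<\alpha(v)$. The numbering is *compatible* with a set of ordered pairs if the first member of each pair precedes the second. The I.D. states that, in a numbering compatible with $E$, each node is independent of the preceding nodes given its d.p.'s. The choice of numbering is immaterial [Smith (1989), Theorem 4.2]. We write $I\Rightarrow I_1$ if the statements of $I_1$ follow from those of $I$ by Smith's Properties 1–3, the semigraphoid rules.

For $A\subseteq V$ let $\mathrm{An}(A)$ consist of $A$ and its ancestors in $G$. Let $M(A)$ be the undirected graph on $\mathrm{An}(A)$ in which two nodes are joined when both belong to the family of some $c\in\mathrm{An}(A)$. This graph increases with $A$. All we need about c.i. is the following result [Verma and Pearl (1988), Geiger, Verma and Pearl (1990), Lauritzen, Dawid, Larsen and Leimer (1990)].

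**SEPARATION CRITERION.** *For disjoint $A,B,C\subseteq V$, the statement $A\perp\!\!\!\perp B\mid C$ follows from $I$ by the semigraphoid rules iff it holds in every distribution satisfying $I$, and iff $C$ separates $A$ from $B$ in $M(A\cup B\cup C)$.*

**DEFINITION.** A *prescription* for $I$ is an acyclic set $R$ of ordered pairs, each of which is an edge of $G$ or the reverse of one. An edge is *free* if neither it nor its reverse lies in $R$, and $R$ is *complete* if no edge is free. A *solution* is an I.D. $I_1$ with graph $(V,E_1)$ such that $I\Rightarrow I_1$ and $R\subseteq E_1$. Its *cost* is $|E_1|-|E|$, and $\kappa=\kappa(I,R)$ is the least cost.

A complete prescription is thus the edge set of an I.D. which is *similar* to $I$ in Smith's sense. Then $\kappa$ counts the edges which that diagram needs before it is implied by $I$.

Fix any numbering $\alpha$ and put $B(v)=\{u:\alpha(u)\le\alpha(v)\}$. If $u$ precedes $v$, a *late path* between them is a path in $M(B(v))$ whose interior nodes all follow $v$. Let $G_\alpha$ have the edge $(u,v)$ exactly when such a path exists. The next lemma is the standard description of the minimal diagram for an ordering, in the form of the path lemma of Rose, Tarjan and Lueker (1976).

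**LEMMA 2.1.** *If $\alpha$ is compatible with the graph of $I_1$, then $I\Rightarrow I_1$ iff that graph contains $G_\alpha$.*

**PROOF.** Let $P_1(v)$ be the d.p.'s of $v$ in $I_1$, and put $Q(v)=B(v)\setminus(\{v\}\cup P_1(v))$. By the separation criterion, $I\Rightarrow I_1$ iff, for each $v$, every path in $M(B(v))$ from $v$ to $Q(v)$ meets $P_1(v)$. A path avoiding $P_1(v)$, stopped at its first node in $Q(v)$, is late. Conversely a late path from $v$ to $Q(v)$ avoids $P_1(v)$. □

Nodes adjacent in $G$ are adjacent in $G_\alpha$. Call two nodes a *fill pair* if they are adjacent in $G_\alpha$ but not in $G$. By Lemma 2.1, $\kappa$ is the least number of fill pairs over the numberings compatible with $R$.

Every sequence of Howard–Matheson reversals gives an implied I.D., and by the result of Peña (2011) every $G_\alpha$ arises in this way. Our results therefore apply equally to the choice of a sequence of reversals.

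## 3. Two examples.

Suppose that $R$ is complete and reverses only the edge $x\to y$. In any compatible numbering, $p,x,y$ is a late path for each $p\in P(x)$, and $x$ is joined in $M(B(x))$ to every other d.p. of $y$. So every edge added by the Howard–Matheson theorem is needed. Even in this case, passing through a decomposable diagram can be very wasteful.

**EXAMPLE 3.1.** Let $G$ have edges $r_i\to c$ for $1\le i\le m-3$, together with $c\to x\to y$. Reverse $x\to y$ and keep the other edges. Only $c\to y$ has to be added, so $\kappa=1$. All the other nodes are ancestors of $y$, so the algorithm in Section 7 of Smith (1989) embeds the whole of $G$ in a decomposable diagram. It must then join every two of the $r_i$, at a cost of at least $\binom{m-3}{2}$.

Call a configuration $u\to c\leftarrow w$ with $u,w$ nonadjacent a *v-structure*. Similar I.D.'s are equivalent iff they have the same v-structures [Verma and Pearl (1990)]. One might hope to bound $\kappa$ in terms of the number of v-structures on which they differ. This is not possible.

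**EXAMPLE 3.2.** For $n\ge2$ take the edges $z_i\to z_{i+1}$ for $1\le i<2n$, the edges $z_i\to z_{i+n}$ for $1\le i\le n$, and $z_1\to y\leftarrow z_{2n}$. Reverse the last two and keep the rest. This destroys one v-structure and creates two. The only compatible ordering is $y,z_1,\dots,z_{2n}$. For $i<j\le n$ the path $z_i,z_{i+n},z_{i+n-1},\dots,z_j$ is late. Hence $\kappa\ge\binom{n-1}{2}$.

## 4. A lower bound for efficient edge reversal.

We shall build long chains whose odd and even links are opened and closed by two separate jobs. If the jobs are done one after the other, dependence travels only a short way along the chain. If they overlap, it travels the whole length. We first show that overlaps are hard to avoid, by an argument in the spirit of the polygraphs of Papadimitriou (1979).

Let $\Phi$ be a formula in conjunctive normal form in which no clause is empty and each variable occurs at most three times. Satisfiability of such formulas is NP-complete [Tovey (1984)]. Let $N$ be the number of occurrences of literals. Arrange the occurrences in each clause cyclically, and write $\ell^+$ for the one after $\ell$. Each occurrence is complementary to at most two others.

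Give each occurrence $\ell$ two *starts* $s_\ell,s'_\ell$ and two *finishes* $f_\ell,f'_\ell$. A *demand* $x\prec y$ asks that $x$ precede $y$. Make the demands

$$s_\ell\prec f_\ell,\qquad s'_\ell\prec f'_\ell,\qquad s'_\ell\prec f_{\ell^+},\qquad s_\ell\prec f'_\lambda\quad(\lambda\text{ complementary to }\ell).\tag{4.1}$$

In an ordering of these $4N$ events, say that $\ell$ is *off* if $f_\ell$ precedes $s'_\ell$, and *on* if $f'_\ell$ precedes $s_\ell$.

**LEMMA 4.1.** *$\Phi$ is satisfiable iff some ordering obeys* (4.1) *and makes every occurrence either off or on.*

**PROOF.** Take such an ordering. If all occurrences in a clause were off, then $f_\ell$ would precede $f_{\ell^+}$ all the way round the clause. If complementary occurrences $\ell,\lambda$ were both on, then each of $f'_\ell,s_\ell,f'_\lambda,s_\lambda,f'_\ell$ would precede the next. Both are impossible. So the literals which are on can be made true together, and this satisfies $\Phi$.

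Conversely take a satisfying assignment. Add the demand $f'_\ell\prec s_\ell$ for true $\ell$ and the demand $f_\ell\prec s'_\ell$ for false $\ell$. It suffices to show that the demands contain no cycle. A cycle would alternate between starts and finishes, and the only finishes which can be left are $f'_\ell$ with $\ell$ true and $f_\ell$ with $\ell$ false.

Two steps from a finish of the first kind lead to $f_\ell$, or to $f'_\lambda$ with $\lambda$ false. Neither can be left. Two steps from a finish of the second kind lead to $f'_\ell$, which cannot be left, or to $f_{\ell^+}$. So a cycle would run round a clause whose literals are all false. □

Now fix $n\ge2$. For each occurrence $\ell$ take a separate *chain*, with nodes $u_0,\dots,u_{2n}$, $a_1,\dots,a_{2n}$, $z_1,\dots,z_{2n}$ and edges

$$u_{i-1}\to a_i\to z_i\leftarrow u_i,\qquad 1\le i\le 2n.\tag{4.2}$$

Call the four nodes in (4.2) *link* $i$. Prescribe that all these edges be reversed. Identify the events of $\ell$ with nodes of its chain by

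$$s_\ell=z_{2n-1},\qquad f_\ell=a_1,\qquad s'_\ell=z_{2n},\qquad f'_\ell=a_2.$$

Besides (4.1), make in each chain the demands

$$z_i\prec z_{i+2},\qquad a_i\prec a_{i+2},\qquad 1\le i\le 2n-2.\tag{4.3}$$

Finally, for each demand $x\prec y$ in (4.1) or (4.3), add a new node $q_{xy}$ with edges $x\to q_{xy}\leftarrow y$. Prescribe that the first edge be kept and the second reversed. This defines an I.D. $I$ and a set $R$ which directs all its edges. Every numbering compatible with $R$ obeys the demands.

To see that $R$ is acyclic, list the $z$'s of all chains by increasing index, then the $a$'s by increasing index, then the $u$'s. Insert the nodes $q_{xy}$ immediately before $y$. This ordering is compatible with $R$.

Each node has at most two d.p.'s and six neighbours in $G$. For each $y$ there are at most three demands $x\prec y$. Each occurrence accounts for $6n+1$ chain nodes and at most $4n+1$ demands, so $m\le 11nN$.

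**LEMMA 4.2.** *If $\Phi$ is unsatisfiable, every solution has cost at least $n(n-1)$ and has a node with at least $2n-1$ d.p.'s.*

**PROOF.** Let $\alpha$ be compatible with $R$. By Lemma 4.1 some occurrence is neither off nor on, so both its starts precede both its finishes. By (4.3), every $z_i$ in its chain precedes every $a_j$.

For $1\le r\le n$ let $a_j$ be the earlier of $a_{2r-1}$ and $a_{2r}$. By (4.3) it precedes $a_l$ for all $l>j$. It also precedes $u_l$ for $j\le l<2n$, because $u_l$ follows $a_{l+1}$. Since all the $z_i$ lie in $B(a_j)$, the path

$$a_j,\ u_j,\ a_{j+1},\ u_{j+1},\ \dots,\ a_l,\ z_l$$

lies in $M(B(a_j))$ and is late, for each $l\ge j$. So $z_l$ is a d.p. of $a_j$ in $G_\alpha$, and for $l>j$ the two form a fill pair. There are thus at least $\sum_{r=1}^n(2n-2r)=n(n-1)$ fill pairs, and $r=1$ gives a node with at least $2n-1$ d.p.'s. Now apply Lemma 2.1. □

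**LEMMA 4.3.** *If $\Phi$ is satisfiable, there is a solution in which every node has at most 10 d.p.'s.*

**PROOF.** Take an ordering given by Lemma 4.1. For each $\ell$, replace $s_\ell$ by the run $z_1,z_3,\dots,z_{2n-1}$ and $f_\ell$ by the run $a_1,a_3,\dots,a_{2n-1}$. Replace $s'_\ell$ and $f'_\ell$ by the corresponding runs with even indices. Put all the $u$'s at the end, and insert the nodes $q_{xy}$ in a block immediately before $y$. The resulting numbering $\alpha$ is compatible with $R$. We bound the number of d.p.'s of a node $v$ in $G_\alpha$.

If $v=u_i$, its neighbours in $M(V)$ are among $a_i,z_i,a_{i+1}$. These precede it, so it has at most three d.p.'s.

Otherwise $v$ is $y$ or some $q_{xy}$, where $y$ is a node $z_i$ or $a_i$ of some chain. Any late path from $v$ to an earlier node lies in $M(B(y))$. Note that a chain node which precedes $y$ also precedes $v$. We examine the families which make up $M(B(y))$.

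A node $q_{x'y'}$ has no d.s., so it lies in $\mathrm{An}(B(y))$ only if it lies in $B(y)$. Its whole family then lies in $B(y)$, and precedes $v$ unless $y'=y$. In particular the $q$'s bring no further ancestors into $\mathrm{An}(B(y))$. Hence, in the chain of $y$, if $z_j$ or $a_j$ lies in $\mathrm{An}(B(y))$, then $z_j\in B(y)$.

Call link $j$ *open* if $\alpha(z_j)\le\alpha(y)\le\alpha(a_j)$. Link $i$ is open. Since the occurrence is off or on, links $i-1$ and $i+1$ are not open. So for $j=i\pm1$, either $z_j$ and $a_j$ both lie outside $\mathrm{An}(B(y))$, or both precede $v$.

It follows that the interior of a late path from $v$ to an earlier node is confined to link $i$ and the nodes $q_{xy}$. The earlier node must belong to

$$\{a_{i-1},z_{i-1},z_i,a_{i+1}\}\cup\{x,\ q_{xy}:x\prec y\}.$$

This set has at most 10 members. □

**THEOREM 4.4.** *Fix $0<\varepsilon<1$. For I.D.'s with at most two d.p.'s and six neighbours per node, and complete prescriptions, it is NP-hard to distinguish the following cases.*

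(i) *Some solution has at most 10 d.p.'s per node, so that $\kappa\le10m$.*

(ii) *Every solution has cost at least $m^{2-\varepsilon}$ and has a node with at least $m^{1-\varepsilon}$ d.p.'s.*

**PROOF.** Take $n=N^d$, where $d$ is a fixed integer with $d\varepsilon>2$. The construction takes polynomial time and $m\le 11N^{d+1}$. For large $N$ we therefore have $n(n-1)\ge m^{2-\varepsilon}$ and $2n-1\ge m^{1-\varepsilon}$. Apply Lemmas 4.2 and 4.3. □

For binary variables, the conditional probability tables need at most $2^{10}m$ parameters in case (i) and at least $2^{m^{1-\varepsilon}}$ in case (ii).

**COROLLARY 4.5.** *Fix $0<\varepsilon<1$ and consider polynomial time algorithms which return a solution for each instance in the class of Theorem 4.4.*

(a) *Unless* P = NP, *none guarantees cost $O(\kappa^{2-\varepsilon})$.*

(b) *Unless* P = NP, *none comes within a factor $O(m^{1-\varepsilon})$ of the least cost, the least total number of edges, or the least maximum number of d.p.'s.*

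(c) *Under the exponential time hypothesis, none guarantees cost $O(\kappa^2/\log^{2+\varepsilon}(\kappa+2))$.*

**PROOF.** For large $m$, an algorithm as in (a) or (b) would distinguish the cases of Theorem 4.4 with $\varepsilon/2$ in place of $\varepsilon$.

For (c), the hypothesis implies that 3-satisfiability with $t$ clauses cannot be decided in time $2^{o(t)}$ [Impagliazzo, Paturi and Zane (2001)]. Tovey's reduction gives $N=O(t)$. Choose $\gamma$ with $2/(2+\varepsilon)<\gamma<1$ and take $n=2^{\lceil N^\gamma\rceil}$. If $\Phi$ is satisfiable then $\kappa\le110nN$, and the cost returned is

$$O\big(n^2N^{2-\gamma(2+\varepsilon)}\big)=o(n^2).$$

By Lemma 4.2 this decides satisfiability in time $2^{O(N^\gamma)}$. □

## 5. Nodes which acquire no new edges.

To match the lower bound we shall confine all fill pairs to a set of not many more than $\kappa$ nodes. For this we need to know when a given node $h$ escapes them.

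Call $w$ *far* from $h$ if it is neither $h$ nor a neighbour of $h$ in $G$. There is an *$h$-step* from $u$ to $w$ if $w$ is far from $h$ and either $u\to w$ in $G$ or $u$ and $w$ are joined in $M(\{h\})$. An *$h$-route* is a sequence $a,w_1,\dots,w_r$, with $r\ge1$, which starts at a neighbour $a$ of $h$ and proceeds by $h$-steps. Let $Z_h(a)$ be the set of last nodes of $h$-routes from $a$.

These sets do not depend on any numbering. They are a directed counterpart of the components left when a node and its neighbours are deleted from an undirected graph, as used by Lekkerkerker and Boland (1962).

**LEMMA 5.1.** *Let $\alpha$ be any numbering.*

(i) *Suppose that $w$ is far from $h$ and $\{h,w\}$ is not a fill pair. If $\mathrm{An}(\{d\})$ contains a common d.s. of $h$ and $w$, then $d$ follows both $h$ and $w$.*

(ii) *Suppose that $a,w_1,\dots,w_r$ is an $h$-route, that $a$ follows $h$, and that no $\{h,w_i\}$ is a fill pair. Then every $w_i$ follows $a$.*

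**PROOF.** (i) Let $v$ be the later of $h$ and $w$. If $d\in B(v)$, the common d.s. lies in $\mathrm{An}(B(v))$. Then $h$ and $w$ are joined in $M(B(v))$ and form a fill pair.

(ii) Otherwise let $w_i$ be the first node of the route which precedes $a$, and let $v$ be the later of $h$ and $w_i$. Each $h$-step begins either in $\mathrm{An}(\{h\})$ or at a d.p. of the node where it ends. Working backwards from $w_i$, we see that $a,w_1,\dots,w_i$ all lie in $\mathrm{An}(\{h,w_i\})$. So $h,a,w_1,\dots,w_i$ is a walk in $M(\{h,w_i\})$, and hence in $M(B(v))$. Its interior nodes have numbers at least $\alpha(a)>\alpha(v)$. It therefore contains a late path, and $\{h,w_i\}$ is a fill pair. □

**THEOREM 5.2.** *Under a numbering $\alpha$, the node $h$ belongs to no fill pair iff both of the following hold.*

(A) *If $w$ is far from $h$ and $\mathrm{An}(\{d\})$ contains a common d.s. of $h$ and $w$, then $d$ follows both $h$ and $w$.*

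(B) *If a neighbour $a$ of $h$ follows $h$, then every node of $Z_h(a)$ follows $a$.*

**PROOF.** Necessity is Lemma 5.1. For sufficiency assume (A) and (B), and suppose that a late path runs from $h$ to a far node $w$. Let $v$ be the later of $h$ and $w$.

CLAIM. Let $x$ be a far node which equals $w$ or follows $v$. Then $h$ and $x$ have no common d.s. in $\mathrm{An}(B(v))$.

Indeed, such a d.s. would lie in $\mathrm{An}(\{d\})$ for some $d$ with $\alpha(d)\le\alpha(v)\le\max\{\alpha(h),\alpha(x)\}$, contrary to (A).

Let $a$ be the last node of the path which is not far. The claim applies to every node after $a$ on the path. If $a=h$, then $h$ and the next node are nonadjacent in $G$ but joined in $M(B(v))$, contradicting the claim. So $a$ is a neighbour of $h$ and is interior to the path. It follows $v$, and hence $h$. Put $Z=\{a\}\cup Z_h(a)$. This set is closed under $h$-steps, and by (B)

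$$Z\cap B(v)=\varnothing.\tag{5.1}$$

We show that the path stays in $Z$ from $a$ onwards. Since $w\in B(v)$, this will contradict (5.1).

Let $u\in Z$ be a node on this part of the path, and let $x$ be the next node. Both belong to the family of some $c\in\mathrm{An}(B(v))$. If $c\in\mathrm{An}(\{h\})$ or $c=x$, there is an $h$-step from $u$ to $x$, and so $x\in Z$.

In the remaining case $c\notin\mathrm{An}(\{h\})$, the node $x$ is a d.p. of $c$, and $c$ is $u$ or a d.s. of $u$. Take a directed path $c=c_0\to\cdots\to c_t$ with $t\ge0$ and $c_t\in B(v)$. No $c_i$ lies in $\mathrm{An}(\{h\})$, so each is either far from $h$ or a d.s. of $h$. The claim applied to $x$ shows that $c_0$ is far, and therefore $c_0\in Z$.

If $c_i$ is a far node of $Z$ and $i<t$, then $c_i$ follows $v$ by (5.1). The claim applied to $c_i$ shows that $c_{i+1}$ is far, and therefore $c_{i+1}\in Z$. By induction $c_t\in Z$, contrary to (5.1). So the remaining case cannot occur. □

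## 6. An algorithm which attains the exponent 2.

If $R$ directs every edge at $h$, we know in advance which neighbours follow $h$. Conditions (A) and (B) then become a fixed list of precedences. A single fill pair may excuse the failure of many of them, so we do not count them separately. Instead we route them through auxiliary nodes, of which each fill pair accounts for only four.

Define a directed graph $D$ as follows. Its nodes are those of $V$, together with two *auxiliary* nodes $[h,w]$ and $\langle h,w\rangle$ for each ordered pair with $w$ far from $h$. We say that $h$ *owns* these two nodes. The edges are of three kinds.

1. The pairs in $R$.
2. Edges from $h$ and from $w$ to $[h,w]$, and from $[h,w]$ to each $d$ such that $\mathrm{An}(\{d\})$ contains a common d.s. of $h$ and $w$.
3. An edge from $a$ to $\langle h,w\rangle$ if $(h,a)\in R$ and there is an $h$-step from $a$ to $w$; an edge from $\langle h,u\rangle$ to $\langle h,w\rangle$ if there is an $h$-step from $u$ to $w$; and an edge from each $\langle h,w\rangle$ to $w$.

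A *feedback set* is a set of auxiliary nodes which meets every directed cycle of $D$ passing through $V$. Since $R$ is acyclic, the set of all auxiliary nodes is one. Let $\varphi$ be the least size of a feedback set.

**THEOREM 6.1.** *For every prescription, $\varphi\le4\kappa$. If $p$ edges are free, any feedback set $X$ yields in polynomial time a solution of cost at most $\binom{|X|+2p}{2}$. In particular, for a complete prescription,*

$$\frac{\varphi}{4}\le\kappa\le\binom{\varphi}{2}.$$

**PROOF.** Let $\alpha$ be compatible with $R$ and have $\kappa$ fill pairs. For each fill pair $\{h,w\}$ delete $[h,w]$, $[w,h]$, $\langle h,w\rangle$ and $\langle w,h\rangle$.

Consider a directed walk of positive length in what remains, with both ends in $V$ and only auxiliary nodes in between. Its edges are all of one kind, and we check that its last node follows its first. For kind 1 this is compatibility with $R$. For kind 2 it is Lemma 5.1(i). A walk of kind 3 has the form

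$$a,\ \langle h,w_1\rangle,\ \dots,\ \langle h,w_r\rangle,\ w_r,$$

where $a,w_1,\dots,w_r$ is an $h$-route, $a$ follows $h$ and no $\{h,w_i\}$ is a fill pair. Here Lemma 5.1(ii) applies. So no remaining cycle passes through $V$, and $\varphi\le4\kappa$.

Now let $X$ be a feedback set. Reachability in $D-X$ partially orders $V$. Let $\alpha$ be a numbering which extends this order. It is compatible with $R$, so $G_\alpha$ is the graph of a solution.

Suppose that $h$ owns no node of $X$ and lies on no free edge. The edges of kind 2 give condition (A) for $h$. Any neighbour $a$ which follows $h$ has $(h,a)\in R$, so the edges of kind 3 give condition (B). By Theorem 5.2, $h$ belongs to no fill pair. All fill pairs therefore lie within a set of at most $|X|+2p$ nodes. Each of $D$, $\alpha$ and $G_\alpha$ can be computed by polynomially many graph searches. □

It remains to find a small feedback set. We use the following result of Even, Naor, Schieber and Sudan (1998), which builds on Seymour (1995). From now on $\log x$ means $\ln\max\{x,e\}$.

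**SUBSET FEEDBACK THEOREM.** *Let a directed graph have node weights at least 1 and a set of distinguished nodes. Let $\tau$ be the least weight of a set of nodes meeting every directed cycle through a distinguished node. Such a set, of weight $O(\tau\log\tau\log\log\tau)$, can be found in polynomial time.*

Their approximation factor is stated in terms of the fractional optimum, which is at most $\tau$.

**THEOREM 6.2.** *Given any I.D. and any complete prescription, a solution of cost*

$$O\big((\kappa\log\kappa\log\log\kappa)^2\big)$$

*can be found in polynomial time. Its cost is also within a factor $O(m\log m\log\log m)$ of $\kappa$.*

**PROOF.** In $D$, distinguish the nodes of $V$ and give them weight $2m^2$. Give the auxiliary nodes weight 1. There are fewer than $2m^2$ auxiliary nodes, so any set containing a node of $V$ can be replaced by the lighter set of all auxiliary nodes. Hence $\tau=\varphi\le4\kappa$, and we obtain a feedback set $X$ with $|X|=O(\kappa\log\kappa\log\log\kappa)$.

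Theorem 6.1 gives a solution of cost at most $|X|^2/2$. Its cost is also at most $m^2/2$, and therefore at most $m|X|/2$. Since $\kappa\le m^2$, the second assertion follows. □

Thus, if P ≠ NP, the infimum of the exponents $c$ for which cost $O(\kappa^c)$ can be guaranteed in polynomial time is exactly 2 for complete prescriptions. Under the exponential time hypothesis, the best guarantee is $\kappa^2$ up to powers of $\log\kappa$.

Corollary 4.5 applies a fortiori when incomplete prescriptions are allowed. With $p$ free edges, the proof of Theorem 6.2 gives cost $O((p+\kappa\log\kappa\log\log\kappa)^2)$. We have not determined whether the dependence on $p$ can be removed.
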